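# The value of spike feedback in rate-limited Poisson populations: a constant factor for squared error, the inverse contrast in the worst case

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sensory neurons can change their tuning while they encode a stimulus, either on a fixed schedule or in response to the spikes already emitted. Simulations by Yaeli and Meir suggested that a fixed schedule is about as accurate as spike feedback. We study how much decoding time feedback can save when the stimulus is static, firing rates are confined to an interval $[a,b]$, and tuning shapes are otherwise free. Our upper bounds hold for every prior, stimulus dimension, population size and decoding window. For mean squared error, feedback saves at most an absolute constant factor. When $a=0$ this is true for every loss function, and the best constant lies between 4 and 12. With spontaneous activity, the worst case over losses is governed by the contrast $\varepsilon=(b-a)/(b+a)$. It is at most a constant times $1/\varepsilon$, and it is asymptotic to $1/\varepsilon$ as $\varepsilon\to0$. Thus feedback, which does not increase the capacity of these populations, can speed up certain fixed-deadline decisions by an arbitrarily large factor.

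**Keywords:** Tuning functions, population coding, adaptation, feedback, Bayesian decoding, Poisson channel.

## 1 Introduction

Tuning functions need not stay fixed during the presentation of a stimulus. Yaeli and Meir (2010) showed that a dense population with Gaussian tuning can lower its mean squared error (MSE) by narrowing its tuning as spikes accumulate. They compared a greedy rule driven by the spikes with a predetermined schedule, and in their simulations the schedule did at least as well. This raises a general question: how much is lost when a population cannot react to its own spikes?

The question reaches beyond adaptation. Refractoriness, recurrent connections and top-down signals all make the firing rate depend on the spike history (Pillow et al., 2008). They also create noise correlations, whose value for coding is much debated (Averbeck et al., 2006). A predetermined population, by contrast, consists of conditionally independent Poisson neurons.

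Information theory gives answers for particular criteria in the limit of long windows. Feedback does not increase the capacity of a memoryless channel (Shannon, 1956), including the Poisson channel (Kabanov, 1978; Davis, 1980). Without spontaneous activity, it multiplies the zero-rate error exponent by four (Wyner, 1988; Lapidoth, 1993). Exponents of the estimation error without feedback were studied by Burnashev and Kutoyants (2001) and Merhav (2014). Closest to our method, Braverman and Mao (2015) simulated $k$ uses of a binary channel with bias $\varepsilon$ and feedback by $O(\varepsilon^2k)$ noiseless bits. We know of no earlier comparison with a predetermined code, on the same noisy channel, that is uniform over priors, losses and finite deadlines.

We give such a comparison for populations constrained only by the range of their firing rates. Section 2.1 treats a peak rate constraint alone, and Section 2.2 treats the MSE at any level of spontaneous activity. In both cases feedback saves at most a constant factor. Section 2.3 shows that this fails for general losses at low contrast, and finds the exact asymptotic size of the worst case. Section 3 discusses the scope of the results. The proofs are in Section 4 and the Supplementary Material.

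## 2 Results

A static stimulus $X$ is encoded by $M$ neurons during $[0,T]$. We call $\tau=MT$ the *exposure*. Fix rates $0\le a<b$ and define the *contrast*
$$\varepsilon=\frac{b-a}{b+a}.$$

In a *spike-driven code*, neuron $j$ has conditional intensity $\lambda_j(t,X,\mathbf N_{t-})\in[a,b]$. This is an arbitrary measurable function of time, of the stimulus, and of the past spike trains $\mathbf N_{t-}$ of the whole population. In a *predetermined code* the intensity is $\lambda_j(t,X)\in[a,b]$. The windows of predetermined neurons can be laid end to end, so only their total exposure matters.

A *task* consists of a prior for $X$ and a measurable loss $\ell(x,y)\ge0$ for taking action $y$. Stimuli and actions lie in standard Borel spaces. A task is *quadratic* if $\ell(x,y)=\|f(x)-y\|^2$, where $f$ takes values in $\mathbb R^d$ for some $d$ and $\mathbb E\|f(X)\|^2<\infty$.

Let $R^{\rm fb}(M,T)$ and $R^{\rm pre}(\tau)$ be the infima of the expected loss over codes of the two kinds and over decoders. The *speed-up* due to feedback is
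$$S=\inf\{s:\ R^{\rm pre}(s\tau)\le R^{\rm fb}(M,T)\ \text{ for every task}\}.$$
Define $S_{\rm MSE}\le S$ in the same way, using only quadratic tasks. Both depend on $a,b,M,T$. The factor $s$ can be paid either in decoding time or in the number of neurons.

### 2.1 A peak rate constraint alone

**Theorem 1.** *If $a=0$, then $S\le12$ for all $b,M,T$. Moreover,*
$$4\le\liminf_{b\tau\to\infty}S_{\rm MSE}\le\limsup_{b\tau\to\infty}S\le8 .$$

The theorem covers any network whose conditional firing rates are at most $b$, whatever its connections or refractory dynamics. In every task, $12M$ independent Poisson neurons with the same peak rate can match $M$ such neurons. The lower bound of 4 is the known gap between zero-rate exponents, and we include its short proof.

### 2.2 Mean squared error at any contrast

**Theorem 2.** *There is an absolute constant $C$ such that*
$$R^{\rm pre}(C\tau)\le R^{\rm fb}(M,T)$$
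*for every quadratic task and all $0\le a<b$, $M$ and $T$.*

There is no additive or multiplicative slack in the error. The comparison therefore applies to short windows, in which little variance is explained, and to long ones, in which rare mistakes dominate.

The deadline need not be known in advance. Run a nearly optimal predetermined code on each interval $[2^j,2^{j+1}]$, $j\in\mathbb Z$. By time $t$, an interval longer than $t/4$ has been completed. So for any $\eta>0$, a single schedule has MSE at most $(1+\eta)R^{\rm fb}(M,t/4C)$ at every time $t$.

### 2.3 General losses

Let $S^*(\varepsilon)=\sup_{M,T}S$. By rescaling time, this depends on $a$ and $b$ only through $\varepsilon$.

**Theorem 3.**

*(i) There is an absolute constant $C$ such that $S^*(\varepsilon)\le C/\varepsilon$ for all $\varepsilon\in(0,1]$.*

*(ii) For fixed $0<a<b$,*
$$\liminf_{\tau\to\infty}S\ \ge\ \frac{b-a}{b\log(b/a)-(b-a)} .$$

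*(iii) $\varepsilon S^*(\varepsilon)\to1$ as $\varepsilon\to0$.*

The bound in (ii) equals $1/\varepsilon-1/3+O(\varepsilon)$. It comes from a foraging task. There are many sites, one of which hides a predator, and each site has food on either its left or its right. The animal must choose a site and a side. Missing the food costs 1, and meeting the predator costs vastly more.

A spike-driven code lets the random spike pattern select the site. It lowers the rate wherever the predator's pattern would need a spike, which suppresses that pattern with exponent $b-a$ per unit exposure. Once the site has been selected, the code reports where its food is.

A predetermined code cannot do both. If noise selects the site, the code does not know which food location to report. If the code selects the site, it can withdraw a dangerous choice only through an ordinary hypothesis test, whose exponent is at most $b\log(b/a)-(b-a)$. The first exponent is linear in the contrast and the second is quadratic.

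## 3 Discussion

For the MSE, our results support a general form of the observation of Yaeli and Meir (2010). When tuning shapes are free, reacting to spikes changes the required time by at most a constant factor, although that factor can exceed one. The conclusion depends on the criterion. When a rare catastrophe must be avoided during an ordinary decision, the value of feedback is unbounded at low contrast. Capacity does not reveal this effect.

Several tools in the proofs are classical. We use Wyner's (1988) signal set, Forney's (1968) erasure decoding, and rejection sampling from shared candidates, as in Harsha et al. (2010). The rounding step is the little Grothendieck inequality, with the Gaussian projection proof of Rietz (1974) and Alon and Naor (2006). The suppression factor in the foraging task is a Doeblin coefficient (see Makur and Singh, 2024). The information inequality in Section 4.6 is of the kind used by Russo and Zou (2016). To our knowledge, the foraging task, the splicing argument that bounds its risk, and the two-list code that attains the constant in Theorem 3(iii) are new.

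The results have limits. The predetermined codes depend on the task and are generally not bell-shaped, so we do not settle the comparison within the Gaussian family. We impose no separate budget on the number of spikes. The constants obtained in Theorems 2 and 3(i) are large, and the foraging task needs a very large number of sites and a very large penalty. The best constants in Theorems 1 and 2 remain unknown.

## 4 Methods

The encoder and decoder may use shared random variables independent of $X$, since some fixed value of these variables does at least as well as their average. We measure a predetermined exposure $\tau'$ by its *cost* $m=(a+b)\tau'/2$. Costs add when codes are run one after another. Constants in $O(\cdot)$ are absolute unless indicated otherwise.

### 4.1 Two elementary codes

To send a sign $s$, split the exposure into two halves labelled $\pm1$. Fire at rate $b$ in the half labelled $s$ and at rate $a$ in the other. This produces $\mathrm{Pois}(m)$ spikes with independent labels of mean $\varepsilon s$. The sum $Z$ of the labels satisfies
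$$\mathbb E e^{\theta Z}=\exp\{m(\cosh\theta-1+\varepsilon s\sinh\theta)\},\qquad\theta\in\mathbb C.\tag{1}$$
We call this the *sign code*.

To send a message $j\in\{1,\dots,K\}$, split the exposure into $2^K$ equal cells labelled $v\in\{\pm1\}^K$. Fire at rate $b$ where $v_j=1$ and at rate $a$ elsewhere. This is *Wyner's code*. It is symmetric under permutations of the messages.

**Lemma 1.**

*(a) Let $0<\gamma\le1/4$. At cost $\max(1,16\gamma^2/\varepsilon^2)$, a sign $s$ can be sent so that the received sign has mean $\gamma s$. We say it is sent with bias $\gamma$.*

*(b) Let $0<\delta<1$. At cost $4\varepsilon^{-2}\log(K/\delta)$, one of $K$ messages can be sent so that it is delivered with probability $1-\delta$, and is otherwise replaced by a uniformly random message.*

*Proof.* (a) Here $m\ge1$ and $\varepsilon\sqrt m\le1$. Choose $\theta\in(0,\pi/2]$ with $\sin\theta=m^{-1/2}$, and output a sign with conditional mean $\sin(\theta Z)$. By (1), its bias is
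$$e^{-m(1-\cos\theta)}\sin(\varepsilon\sqrt m)\ge e^{-1}\sin(\varepsilon\sqrt m)\ge\varepsilon\sqrt m/4\ge\gamma.$$

(b) Two of Wyner's codewords have Bhattacharyya coefficient $\exp\{-m(1-\sqrt{1-\varepsilon^2})/2\}\le e^{-m\varepsilon^2/4}$. Use maximum likelihood with random tie-breaking. Every wrong message then has the same probability, which is at most $\delta/K$.

In both parts the decoder can add noise to obtain the stated values exactly. ∎

### 4.2 Proof of Theorem 1

Put $V=b\tau$. Let $\nu$ be $e^V$ times the law of the population firing at constant rate $b$. Given $X=x$, the response of a spike-driven code has a law $P_x$ whose density with respect to $\nu$ is (Brémaud, 1981)
$$p_x=\exp\Big(-\sum_j\int_0^T\lambda_j\,dt\Big)\prod_{\rm spikes}\frac{\lambda}{b}\ \le1.$$
Silence has probability $e^{-g_x}$ for some $g_x\le V$. We reproduce $P_x$ exactly in two ways.

*Short windows.* Put $c=V/(1-e^{-V})$. The nonempty patterns have $\nu$-mass $e^V-1$. Take $b\tau'=c(e^V-1)=Ve^V$. Label the points of the exposure by nonempty patterns, so that $b$ times Lebesgue measure maps to $c\nu$. At a point labelled $\mathbf n$, fire at rate
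$$b\,p_x(\mathbf n)\,\frac{g_x}{c(1-e^{-g_x})}\le b,$$
with rate zero if $g_x=0$. The expected number of spikes is $g_x$. Output the label of a uniformly chosen spike, or silence if there is none. The output has law $P_x$, so $S\le e^V$.

*Long windows.* Let $V\ge\log12$. Write $P_x$ as a mixture of silence, with weight $e^{-V}$, and a law $Q_x$. The density of $Q_x$ with respect to $e^{-V}\nu$ is at most $A=e^V/(1-e^{-V})$.

Share $K=\lceil A(V+\log2)\rceil\le\frac32Ve^V$ independent candidates with law $e^{-V}\nu$. Rejection sampling selects a candidate with law $Q_x$, unless all are rejected. This happens with probability $(1-1/A)^K\le e^{-V}/2$.

Send the selected index, or a failure message, with Wyner's code. The decoder also declares failure if a second message is consistent with the spikes. Since $a=0$, it never decodes wrongly. This second failure has probability at most $Ke^{-b\tau'/4}$, which equals $e^{-V}/2$ when $b\tau'=4\log(2Ke^V)$.

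Neither failure probability depends on $x$ or on the selected pattern. Add random failures to make the total exactly $e^{-V}$, and output silence on failure. The output has law $P_x$, so
$$S\le8+4\log(3V)/V<12 .$$
The two constructions give both upper bounds.

*Lower bound.* Let $X$ be uniform on $\{0,\dots,r^2-1\}$. With feedback, fire at rate $b$ until the population has emitted $X$ spikes. The spike count then has MSE $e^{-V+o(V)}$.

In a predetermined code, some $r$ stimuli have expected spike counts within $b\tau'/r$ of one another. For these stimuli, at each point of the exposure,
$$\sum_{x\ne x'}(\lambda_x-\lambda_{x'})^+\le\sum_{x,x'}\lambda_x(1-\lambda_{x'}/b)\le br^2/4.$$
Hence for some pair, both $\int(\lambda_x-\lambda_{x'})^+$ and $\int(\lambda_{x'}-\lambda_x)^+$ are at most $c_rb\tau'$, where $c_r=\frac r{4(r-1)}+\frac1r$. The two response laws then overlap in mass at least $e^{-c_rb\tau'}$, so the MSE is at least $e^{-c_rb\tau'}/2r^2$. Thus $\liminf S_{\rm MSE}\ge1/c_r$, and we let $r\to\infty$. ∎

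### 4.3 Reduction to weakly biased bits

Put $n=(a+b)\tau$. A predetermined code of cost $m$ has exposure $(2m/n)\tau$.

A spike-driven code can be generated by thinning (Ogata, 1981). Candidate spikes arrive at rate $a+b$ in each neuron, independently of $X$. Each is kept with conditional probability $\lambda/(a+b)\in[\frac{1-\varepsilon}2,\frac{1+\varepsilon}2]$.

Call a family $(P_x)$ of laws on $\{\pm1\}^k$ a *$k$-bit source* if every bit has conditional mean in $[-\varepsilon,\varepsilon]$ given the preceding bits. These are the sources of Santha and Vazirani (1986). Given the candidates, the decisions to keep or discard form such a source.

Fix a task, and let $\rho_k$ be the infimum of the risk over $k$-bit sources and their decoders. Then $\rho_k$ is nonincreasing in $k$. Revealing the candidates to the decoder gives
$$R^{\rm fb}\ge\sum_{k\ge0}p_k\rho_k,\qquad p_k=e^{-n}n^k/k!.\tag{2}$$
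We may therefore assume $\rho_0<\infty$. Comparisons with the infima $\rho_k$ are understood up to an arbitrarily small additive error, which does not affect $R^{\rm pre}$.

Say that a predetermined code *serves $k$ with probability $s$* if its decoder can recognize an event of probability $s$, independent of $X$, given which its risk is at most $\rho_k$.

**Lemma 2.** *Suppose that $k_0$ is served with probability at least $1-e^{-n}$ at cost $m_1$. Suppose also that each $k>k_0$ is served with probability $s_k$ at cost at most $m_2$, and that $\sum_{k>k_0}p_k/s_k\le1$. Then $R^{\rm pre}(s\tau)\le R^{\rm fb}$ for $s=2(m_1+m_2)/n$.*

*Proof.* Run the code for $k_0$. In a second segment, run the code for $k>k_0$ with shared probability $p_k/s_k$, and nothing with the remaining probability. Use the second segment if it succeeds. Otherwise use the first, and if that also fails, act on the prior.

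Let $P=\sum_{k\le k_0}p_k$, and let $\phi\le p_0$ be the failure probability of the first segment. The risk is at most
$$\sum_{k>k_0}p_k\rho_k+P\{(1-\phi)\rho_{k_0}+\phi\rho_0\}.$$
Since $P\phi\le p_0$ and $\rho_k$ is nonincreasing, this is at most the sum in (2). ∎

**Lemma 3.** *Suppose that the encoder can make a test pass with probability $\beta$ or with probability $\alpha$, as it chooses, where $\alpha/\beta\le\big(\frac{1-\varepsilon}{1+\varepsilon}\big)^k$. Then $k$ is served with probability $\beta(1+\varepsilon)^{-k}$.*

*Proof.* Share one uniform string $z$. The encoder randomizes its choice so that the test passes with probability $\beta(1+\varepsilon)^{-k}2^kP_x(z)$, which lies in $[\alpha,\beta]$. The overall probability of passing is $\beta(1+\varepsilon)^{-k}$ for every $x$. Given a pass, $z$ has law $P_x$. ∎

Apply Lemma 3 to the sign code of cost $12n$. The test passes if there are at least $k$ spikes and $k$ randomly chosen ones all have label $+1$. For $k>12n$, this gives
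$$s_k=2^{-k}\Pr\{\mathrm{Pois}(12n)\ge k\}\ge\frac{(12n)^k}{(2e)^k\,k!},\qquad\text{so}\qquad \frac{p_k}{s_k}\le2^{-k}.\tag{3}$$
It remains to serve $k=\lfloor12n\rfloor$ with probability at least $1-e^{-n}$. Doing so at cost $m_1$ yields the factor
$$s=24+2m_1/n.\tag{4}$$
If $k=0$ we can take $m_1=0$, so from now on $k\ge1$.

### 4.4 Proof of Theorem 3(i)

#### High contrast

Let $\varepsilon\ge1/2$, so that $b\ge3a$. Use Wyner's code with the $2^k$ strings as messages. Let $A_j$ count the spikes in cells with $v_j=1$. Output $j$ if $A_j\ge A_i+2k$ for all $i\ne j$, and otherwise declare failure.

When $j$ is sent, each spike adds $1$, $-1$ or $0$ to $A_j-A_i$, with probabilities $\frac{1+\varepsilon}4$, $\frac{1-\varepsilon}4$ and $\frac12$. Hence
$$\mathbb E\,3^{-(A_j-A_i)/2}\le\exp\{-m(\tfrac12-\tfrac{\sqrt3}4)\}\le e^{-m/15}.$$
By Markov's inequality and a union bound, failure has probability at most $6^ke^{-m/15}$. This is at most $e^{-n}$ for $m=340n$. By symmetry, the failure probability does not depend on $j$.

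On the event that $i$ is output, the likelihood of any other message is at most $(a/b)^{2k}$ times that of $i$. So, given no failure, each wrong string has a common probability
$$e_0\le(a/b)^{2k}\le\Big(\frac a{a+b}\Big)^k\le\min_zP_x(z).$$
Send a string drawn from $(P_x-e_0)/(1-2^ke_0)$. Given no failure, the output has law exactly $P_x$. By (4), $S\le704$. This also proves Theorem 2 for $\varepsilon\ge1/2$.

#### Low contrast

Let $\varepsilon\le1/2$ and $H=\varepsilon k$. Fix a $k$-bit source and its decoder. For each $x$, rank the strings by increasing loss. Give a string of rank $j$ the *score* $u=(j-\xi)/2^k$, where $\xi$ is an independent uniform variable on $[0,1]$. A uniform string has a uniform score, and the loss is a nondecreasing function of the score.

Let $F_x(v)=P_x(u\le v)$. To serve $k$ with probability one, it suffices to deliver a string whose score $U$ satisfies
$$\Pr(U\le v)\ge F_x(v)\quad\text{for all }v\text{ and }x.\tag{5}$$
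Put $\Phi_h(v)=\min\{e^hv,\ 1-e^{-h}(1-v)\}$. Since $(1-\varepsilon)^k\le2^kP_x\le(1+\varepsilon)^k$,
$$F_x\le\Phi_{(1+\varepsilon)H}\le\Phi_{2H}.\tag{6}$$

We use two ways of selecting a string. In the *pair code*, two uniform strings are shared, and the index of the one with the lower score is sent with bias $\gamma$. We have
$$\Pr(U\le v)=v+\gamma v(1-v),\qquad \Phi_h(v)\le v+3hv(1-v)\quad(h\le\tfrac12).\tag{7}$$

In the *short-list code* with parameter $h$, put
$$\delta=e^{-h}/20,\qquad K=1+\lceil(1+e^h)(h+3)\rceil.$$
Share $K$ uniform strings, and send the index of the lowest score by Lemma 1(b). The delivered score satisfies the hypotheses of the next lemma, even with $\delta$ in place of $3\delta$.

**Lemma 4.** *With these $\delta$ and $K$, suppose that*
$$\Pr(U\le v)\ge(1-3\delta)\{1-(1-v)^K\}\quad\text{for }v\le\tfrac12,$$
$$\Pr(U>v)\le(1-v)^K+3\delta(1-v)\quad\text{for all }v.$$
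*Then $\Pr(U\le v)\ge\Phi_h(v)$ for all $v$.*

*Proof.* The corner of $\Phi_h$ is at $v_0=1/(1+e^h)\ge10\delta$, where its value is $1-v_0$. Also $(1-v_0)^{K-1}\le\delta$. The first bound is concave in $v$, vanishes at $0$, and is at least $1-4\delta$ at $v_0$. It therefore dominates $e^hv$ on $[0,v_0]$. For $v\ge v_0$, the second bound is at most $4\delta(1-v)\le e^{-h}(1-v)$. ∎

Take $h=2H$. If $h\le1/12$, use the pair code with $\gamma=3h$, at cost
$$576k^2\le24k/\varepsilon.\tag{8}$$
Otherwise use the short-list code, at cost $O(h/\varepsilon^2)=O(k/\varepsilon)$. In both cases (5) holds, and (4) gives $S=O(1/\varepsilon)$. ∎

### 4.5 Proof of Theorem 2

Let $\varepsilon\le1/2$. By (4), it suffices to match the MSE of any $k$-bit source at cost $O(k)$.

Center $f=f(X)$. The MSE of an estimator $Y$ is $\mathbb E\|f\|^2$ minus its *gain*, $2\mathbb E\langle f,Y\rangle-\mathbb E\|Y\|^2$. Put
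$$\bar P=\mathbb EP_X,\qquad W_x=P_x/\bar P,\qquad\psi(z)=\mathbb E[fW_X(z)].$$
Then $\psi$ is the posterior mean, and its gain is $\mathcal G=\mathbb E_{\bar P}\|\psi\|^2$.

**Moments.** Let $p,q$ be two admissible laws for one bit, and let $D=p/q-1$. Then $D\le2$ and $\mathbb E_qD^2\le16\varepsilon^2/3$, so $\mathbb E_q(1+D)^3\le1+27\varepsilon^2$. Put $w=27\varepsilon^2k$. Successive conditioning gives $\sum_zP_x^3/P_{x'}^2\le e^w$. Convexity and the Cauchy–Schwarz inequality then give
$$\mathbb E_{\bar P}W_x^3\le e^w,\qquad\mathbb E_{\bar P}W_x^2\le e^w,\qquad\sum_z\bar P^2/P_x\le e^w.\tag{9}$$

**One bit.** Let $\mathcal G_1=\sup_{|s|\le1}\|\mathbb E[fs(X)]\|^2$. Send a sign of mean $s(X)$ with bias $\gamma$, and multiply the received sign by $\gamma\mathbb E[fs(X)]$. This attains a gain arbitrarily close to $\gamma^2\mathcal G_1$.

For any family $\xi_x$ in the unit ball of $L^2(\bar P)$,
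$$\mathbb E_{\bar P}\big\|\mathbb E[f\xi_X(z)]\big\|^2\le\tfrac\pi2\,\mathcal G_1.\tag{10}$$
To see this, let $\Gamma$ be a standard Gaussian vector in $L^2(\bar P)$, and put $s_\Gamma(x)=\|\xi_x\|\,\mathrm{sign}\langle\Gamma,\xi_x\rangle$. Then $\mathbb E[s_\Gamma(x)\Gamma]=\sqrt{2/\pi}\,\xi_x$. Now apply Bessel's inequality to the function $\Gamma\mapsto\mathbb E_X[fs_\Gamma(X)]$ and the coordinates of $\Gamma$.

**The case $w\le1/32$.** Since $\psi=\mathbb E[f(W_X-1)]$, (9) and (10) give
$$\mathcal G\le\tfrac\pi2(e^w-1)\mathcal G_1\le2w\mathcal G_1.$$
One bit with $\gamma=\sqrt{2w}$ suffices, at cost $864k$.

**The case $w>1/32$.** Now $\varepsilon^{-2}<864k$. If $\mathcal G_1\ge16\mathcal G$, one bit with $\gamma=1/4$ suffices. Assume therefore that $\mathcal G_1<16\mathcal G$, and put
$$\delta=e^{-w}/40,\qquad A=e^w/\delta^2,\qquad K=\lceil2A\log(1/\delta)\rceil.$$

Share $K$ independent strings with law $\bar P$. The encoder scans them in order. At a string $z$ it selects $z$ with probability $W_x(z)1\{W_x(z)\le A\}/2A$, gives up with probability $P_x(W_x>A)/2A$, and otherwise moves on. On average, each step ends the scan with probability $1/2A$.

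By Lemma 1(b), send the selected index, or a null message if none was selected. The decoder outputs $Y=\psi(z)$ for the string it receives, and $Y=0$ for the null message. A randomly substituted string has law $\bar P$, under which $\psi$ has mean zero. Hence
$$\mathbb E\|Y\|^2\le\mathcal G,\qquad\mathbb E[Y\mid X=x]=\theta\{\bar\psi(x)-t(x)\},$$
where $\theta\in[1-2\delta,1]$ is a constant, $\bar\psi(x)=\mathbb E_{P_x}\psi$, and $t(x)=\mathbb E_{\bar P}[\psi W_x1\{W_x>A\}]$.

By (9), $W_x1\{W_x>A\}$ has norm at most $\delta$ in $L^2(\bar P)$. The Cauchy–Schwarz inequality and (10) give
$$\|t(x)\|\le\delta\sqrt{\mathcal G},\qquad|\mathbb E\langle f,t(X)\rangle|\le\delta\sqrt{\tfrac\pi2\mathcal G\mathcal G_1}\le6\delta\mathcal G.$$
Also $\mathbb E\langle f,\bar\psi(X)\rangle=\mathcal G$. The last inequality in (9) gives
$$\|\bar\psi(x)\|^2=\|\mathbb E_{P_x}\psi-\mathbb E_{\bar P}\psi\|^2\le(e^w-1)\big(\mathbb E_{P_x}\|\psi\|^2-\|\bar\psi(x)\|^2\big),$$
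so $\mathbb E\|\bar\psi(X)\|^2\le(1-e^{-w})\mathcal G$.

Run the scheme twice, independently, and average the outputs. The gain is
$$2\mathbb E\langle f,Y\rangle-\tfrac12\mathbb E\|Y\|^2-\tfrac12\mathbb E\big\|\mathbb E[Y|X]\big\|^2\ \ge\ \mathcal G\big\{2(1-8\delta)-\tfrac12-\tfrac12(1-e^{-w}+3\delta)\big\}\ \ge\ \mathcal G.$$
The cost is $8\varepsilon^{-2}\log((K+1)/\delta)=O((w+1)/\varepsilon^2)=O(k)$. ∎

### 4.6 Proof of Theorem 3(ii)

Constants in this section may depend on $a$ and $b$.

#### The task and its solution with feedback

Choose an exposure $\tau_0$ that suffices to send a sign with error probability at most $1/8$. Reserve this exposure at the end of the window. Divide the remaining exposure $\tau_1=\tau-\tau_0$ into $B$ equal bins. Take $B$ so large that
$$\big(1-e^{-a\tau_1/B}+e^{-b\tau_1/B}\big)^B\le2e^{-(b-a)\tau_1}.\tag{11}$$

The sites are the $2^B$ sets of bins. The stimulus consists of a uniform site $z$, which holds the predator, and independent uniform signs $\sigma_i$, one for each site. Choosing site $i$ and side $s$ incurs the loss
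$$1\{s\ne\sigma_i\}+2^B\Lambda\,1\{i=z\},\qquad\Lambda=e^{(b-a)\tau_1}/16.$$

With feedback, fire at rate $a$ in the bins of $z$ and at rate $b$ in the other bins. Let $i$ be the set of bins that contain a spike, and use the reserved exposure to send $\sigma_i$. The sum $\sum_z\Pr(i=z\mid z)$ equals the left side of (11). The risk is therefore at most $1/8+1/8=1/4$.

Suppose that a predetermined code of exposure $\tau'$ has risk at most $1/3$. Round its exposure up to an integer $q$. For its decoder,
$$\mathbb E[s\sigma_i]\ge\frac13,\qquad\sum_z\inf_{\lambda'}P_{\lambda'}(i=z)\le\frac1{3\Lambda},\tag{12}$$
where $\lambda'$ ranges over deterministic intensities with values in $[a,b]$.

Let $D=b\log(b/a)-(b-a)$. This is the maximum of $\lambda\log(\lambda/\lambda')-\lambda+\lambda'$ over $[a,b]^2$. It therefore bounds the relative entropy, per unit exposure, between any two such intensities.

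#### Splicing repeated responses

Divide the exposure into $q$ unit blocks. Record $J=\lceil18Dq^3\rceil$ independent responses to the same stimulus. These data carry at most $JqD$ nats of information about $\sigma$.

A *splice* takes each block from an independently and uniformly chosen response. Because the code is predetermined, a splice has the same conditional law as a single response. Apply the decoder to a splice, and put $g_j=\mathbb E[s1\{i=j\}\mid\text{data}]$. By (12), $\mathbb E\sum_j\sigma_jg_j\ge1/3$.

If $\sigma$ were independent of the data, then for every $u>0$ the variable $\exp\{u\sum_j\sigma_jg_j-\frac{u^2}2\sum_jg_j^2\}$ would have mean at most one. The variational formula for relative entropy therefore gives
$$\frac u3-\frac{u^2}2\,\mathbb E\sum_jg_j^2\le JqD.$$
Optimizing over $u$ yields $\mathbb E\sum_jg_j^2\ge2\kappa$, where $\kappa=1/(36JqD)$.

So two independent splices of the same data select the same site with probability at least $2\kappa$. They take two or more blocks from matching responses with probability at most $q^2/2J^2\le\kappa$.

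It follows that there is a stimulus, with intensity $\lambda$, and a set of at most one block with the following property. Two responses that coincide on this set, and are independent elsewhere, select the same site with probability at least $\kappa$. By Jensen's inequality, we may take the set to be exactly one block. Let $Y$ be the spike pattern in that block, and let $c_j(Y)=P_\lambda(i=j\mid Y)$. Then
$$\mathbb E_\lambda\sum_jc_j(Y)^2\ge\kappa.\tag{13}$$

#### Changing the intensity

Fix $\theta\in(0,1)$ and put
$$D_\theta=\max_{\lambda,\lambda'\in[a,b]}\frac{\lambda^{1+\theta}\lambda'^{-\theta}-(1+\theta)\lambda+\theta\lambda'}\theta .$$
Then $D_\theta\to D$ as $\theta\to0$. Hölder's inequality, applied to the other blocks, gives for every $\lambda'$
$$P_{\lambda'}(i=j\mid Y)\ge e^{-qD_\theta}c_j(Y)^{1+1/\theta}.$$
On the chosen block, $dP_{\lambda'}/dP_\lambda\ge\omega(Y)=(a/b)^{|Y|}e^{-(b-a)}$, where $|Y|$ is the number of spikes. Therefore
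$$\sum_j\inf_{\lambda'}P_{\lambda'}(i=j)\ \ge\ e^{-qD_\theta}\,\mathbb E_\lambda\Big[\omega\Big(\sum_jc_j^2\Big)^{1/\theta}\Big]\ \ge\ C_\theta^{-1}\kappa^{1/\theta}e^{-qD_\theta}.$$
The first step uses Jensen's inequality with weights $c_j$. The second uses (13) and Hölder's inequality, since $\mathbb E_\lambda\,\omega^{-\theta/(1-\theta)}$ is bounded uniformly in $\lambda$.

As $1/\kappa=O(q^4)$, comparison with (12) gives
$$(b-a)\tau\le qD_\theta+O_\theta(1+\log q).$$
Let $\tau\to\infty$ and then $\theta\to0$. ∎

---

# Supplementary Material

We prove Theorem 3(iii). Part (ii) gives $\liminf_{\varepsilon\to0}\varepsilon S^*(\varepsilon)\ge1$, so only the upper bound remains. We use the scores of Section 4.4 and keep the notation $H=\varepsilon k$.

## S1. Extreme scores

Let
$$0<\eta\le\tfrac1{10},\qquad\varepsilon\le\eta^2/400,\qquad\eta^2k\ge100,\qquad\mu=e^{-\eta^2k}.$$
Call a score *extreme* if it lies outside $[\mu,1-\mu]$. Away from extreme scores, the bound (6) improves greatly.

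**Lemma 5.** *$F_x(v)\le\Phi_{3\eta H}(v)$ for $\mu\le v\le1-\mu$.*

*Proof.* Let $L=2^kP_x$ and $s=\eta/\varepsilon\ge1$. For $|y|\le\varepsilon$,
$$\tfrac12\{(1+y)^{\pm s}+(1-y)^{\pm s}\}=(1-y^2)^{\pm s/2}\cosh(s\,\mathrm{artanh}\,y)\le e^{2s^2\varepsilon^2}.$$
So $\mathbb EL^{\pm s}\le e^{2s^2\varepsilon^2k}$ under the uniform law. For an event $E$ of uniform probability at least $\mu$, Jensen's inequality gives
$$\big|\log\mathbb E[L\mid E]\big|\le2s\varepsilon^2k+s^{-1}\log(1/\mu)=3\eta H.$$
Apply this to $\{u\le v\}$ and to $\{u>v\}$. ∎

Extreme scores can be handled cheaply by letting noise choose from a long list.

**Lemma 6.** *At cost $O(\eta^{-2}(1+1/H)^2k)$, a string can be delivered whose score $U'$ satisfies $\Pr(U'\le v)\ge v$ for all $v$, and*
$$\Pr(U'\le v)\ge4e^{2H}v,\qquad\Pr(U'>1-v)\le\tfrac14e^{-2H}v\qquad(v\le\mu).$$

*Proof.* Put $r=\lceil\eta^2k/2\rceil$ and $\gamma=3(H+1)/r$, so that $\varepsilon\le\gamma\le1/4$. Share $2^r$ uniform strings, indexed by $r$ signs. The encoder sends $r$ signs, each with bias $\gamma$, which has the stated cost. The decoder takes the string indexed by the signs it receives.

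If exactly one string has an extreme score, the encoder sends its index when the score is low, and the negation of its index when the score is high. Otherwise it sends a uniform index.

In the first case the extreme string is delivered with probability $2^{-r}(1\pm\gamma)^r$, while all other scores are uniform on $[\mu,1-\mu]$. This improves on a uniform choice, so $\Pr(U'\le v)\ge v$.

Given the score of one string, the probability that some other string is extreme is at most $2^{r+1}\mu\le e^{-2H}/8$. Summing over strings gives, for $v\le\mu$,
$$\Pr(U'\le v)\ge\tfrac78(1+\gamma)^rv,\qquad\Pr(U'>1-v)\le\{(1-\gamma)^r+e^{-2H}/8\}\,v.$$
Finally, $(1+\gamma)^r\ge e^{2(H+1)}$ and $(1-\gamma)^r\le e^{-3(H+1)}$. ∎

## S2. Long windows

Fix $\eta\le1/10$ and let $\varepsilon\le\eta^2/400$. Assume $\varepsilon n\ge H_0$, where $H_0$ is sufficiently large in terms of $\eta$. We apply Lemma 2 with $k_0=\lfloor(1+\eta)n\rfloor$.

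**Counts above $k_0$.** For $k>12n$, use (3). For $k_0<k\le12n$, put $A=100/\eta^2$. Send the same sign $r=\lceil k/A\rceil$ times with bias $A\varepsilon$, and let the test pass if all received signs are positive.

Since $\mathrm{artanh}(A\varepsilon)\ge A\,\mathrm{artanh}\,\varepsilon$, Lemma 3 applies. It gives
$$1/s_k\le2^r(1+\varepsilon)^k\le2e^{\eta^2n/8}.$$
Also $\sum_{k>k_0}p_k\le e^{-\eta^2n/3}$. Hence $\sum_{k>k_0}p_k/s_k\le1$, with $m_2=O_\eta(n)$.

**Serving $k=k_0$.** Put $h=3\eta H$, and take the short-list parameters $\delta$ and $K$ for this $h$. Since $H\ge H_0$,
$$\delta\ge e^{-4\eta H},\qquad K\le\tfrac12e^{4\eta H},\qquad K\mu\le\delta.$$
Run three codes:

1. the short-list code, at cost at most $32\eta k/\varepsilon$;
2. the long-list code of Lemma 6, at cost $O_\eta(k)$;
3. a sign code of cost $m$, which sends an alarm ($-1$) if some string on the short list has score above $1-\mu$, and sends $+1$ otherwise.

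The decoder uses the short list if $Z\ge(1-\zeta)\varepsilon m$ in the third code, and the long list otherwise.

Apply Chernoff's bound to (1), using $\sinh\theta\ge\theta$ and $\cosh\theta-1\le(1+\eta)\theta^2/2$ for $0\le\theta\le2\varepsilon$. The two errors of this test have probability at most $\exp\{-(1-\eta)y^2\varepsilon^2m/2\}$, with $y=\zeta$ when there is no alarm and $y=2-\zeta$ when there is one. Choose
$$c_\eta=\sqrt{4\eta}+\sqrt{1+5\eta},\qquad\zeta=\frac{2\sqrt{4\eta}}{c_\eta},\qquad m=\frac{c_\eta^2}{2(1-\eta)}\cdot\frac k\varepsilon .$$
An alarm is then missed with probability at most $e^{-(1+5\eta)H}$. Without an alarm, the long list is used with probability at most $e^{-4\eta H}$. Raise this last probability to exactly $\delta$ by additional random switches to the long list.

We check (5) for the final score $U$ in three ranges.

*Low extreme scores.* The long list is used with probability at least $\delta$. So for $v\le\mu$,
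$$\Pr(U\le v)\ge4\delta e^{2H}v\ge e^{(1+\eta)H}v.$$
This suffices by (6).

*High extreme scores.* For $v\le\mu$, any short-list score above $1-v$ triggers the alarm. Therefore
$$\Pr(U>1-v)\le Ke^{-(1+5\eta)H}v+\tfrac14e^{-2H}v\le e^{-(1+\eta)H}v.$$
This also suffices by (6).

*Other scores.* The long list is used with probability at most $\delta+K\mu\le2\delta$, independently of $U'$. Hence
$$\Pr(U>v)\le(1-v)^K+3\delta(1-v).$$
Given no alarm, the short-list scores are independent and uniform on $[0,1-\mu]$. So for $v\le1/2$,
$$\Pr(U\le v)\ge(1-K\mu)(1-\delta)^2\{1-(1-v)^K\}.$$
Lemmas 4 and 5 now give (5) on $[\mu,1-\mu]$.

Adding the costs and applying Lemma 2, we obtain
$$S\le\frac{1+O(\sqrt\eta)}\varepsilon+O_\eta(1)\qquad(\varepsilon n\ge H_0).\tag{14}$$

## S3. The remaining windows

Here we use (4), with $k=\lfloor12n\rfloor$.

If $\varepsilon n\le10^{-6}$, then (8) gives
$$S\le24+2\cdot576\cdot144\,n\le24+\frac1{2\varepsilon}.$$

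Now let $10^{-6}\le\varepsilon n\le H_0$. For small $\varepsilon$ we have $10^{-6}\le H\le12H_0$, and $k\to\infty$ uniformly as $\varepsilon\to0$. Lemmas 5 and 6 therefore apply with any fixed $\eta'\le1/10$ in place of $\eta$, once $\varepsilon$ is small enough. Put
$$\beta=e^{-24H_0}/4,\qquad h=3\eta'H,\qquad\gamma=3h/\beta.$$
Choose $\eta'$, depending only on $H_0$, so small that $\gamma\le1/4$ and $16\gamma^2/\varepsilon^2\le n/(4\varepsilon)$. This is possible because $H^2/\varepsilon^2\le144H_0n/\varepsilon$.

Use the pair code with bias $\gamma$ with probability $\beta$, and the long-list code otherwise. By (7) and Lemma 6, for all $v$,
$$\Pr(U\le v)\ge v+3hv(1-v)\ge\Phi_h(v).$$
For $v\le\mu$ we also have
$$\Pr(U\le v)\ge3e^{2H}v,\qquad\Pr(U>1-v)\le(\beta+\tfrac14e^{-2H})v\le e^{-2H}v.$$
So (5) follows from Lemma 5 and (6). Hence $S\le1/(2\varepsilon)+O_\eta(1)$ in this range.

Together with (14), these bounds give $\limsup_{\varepsilon\to0}\varepsilon S^*(\varepsilon)\le1+O(\sqrt\eta)$. Letting $\eta\to0$ completes the proof. ∎
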